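\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\mt}{\mathfrak{m}}
\newcommand{\MI}{\mathbf{MI}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\step}[1]{\par\smallskip\noindent\textbullet\ \emph{#1.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
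\newtheorem{example}{Example}
\newtheorem{assumption}{Assumptions}

\title{Minimax Regret in Matching Games\\ without Observing Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to one logarithmic factor, the minimax regret of learning in matching games. In this model of Athanasopoulos and Dimitrakakis, a platform repeatedly matches $\bp$ agents with $\ba$ agents, each matched pair plays an unknown $\bmm\times\bk$ zero-sum game, and regret is cumulative matching instability. We give an algorithm with regret $\tilde O\big(\sqrt{T(\bmm+\bk)\,\bp\ba\min\{\bp,\ba\}}\big)$. Compared with the original analysis, the product $\bmm\bk$ becomes a sum, and agents no longer observe their partners' actions. We prove a matching lower bound that holds even when all actions are public. It also shows that the factor $\min\{\bp,\ba\}$, which is missing from the originally stated bound, is necessary. The main ingredient is a new result for a single game. Two players who see only their own actions and rewards can keep their expected payoff within $\tilde O(\sqrt{(\bmm+\bk)/n})$ of the value in every round $n$. To our knowledge, this rate was previously available only with observed actions.
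\end{abstract}

\section{Introduction}
In a two-sided market, workers and firms, or students and schools, must be paired so that no two of them would rather leave together \cite{GS,RS}. When the participants do not know their own preferences, such a pairing has to be learned from the rewards of earlier matches \cite{DK,LMJ,JWWJS}.

Athanasopoulos and Dimitrakakis \cite{AD} added a strategic layer to this problem: the reward of a match is the outcome of an unknown zero-sum game between the partners. Their algorithm estimates every entry of every payoff matrix. Each agent must therefore see what its partner played, and the regret grows with the number of entries. They ask whether no-regret learners can be combined with a matching mechanism, so as to remove this observation and obtain stronger convergence to equilibrium.

We answer this question for zero-sum games, and show that hiding the actions costs at most a logarithmic factor in the minimax regret.

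\subsection{Related work}
\textbf{Social games.} Jackson and Watts \cite{JW} defined matching equilibria for markets in which partners play a known game. The learning problem, and the regret measure called \emph{matching instability}, come from \cite{AD}. Theorem~1 of that paper states an expected regret of $\tilde O(\sqrt{T\bmm\bk\bp\ba})$ for an upper confidence bound (UCB) algorithm. As we explain in Section~\ref{sec:results}, the argument actually gives $\tilde O(\sqrt{T\bmm\bk\bp\ba\min\{\bp,\ba\}})$. We know of no later improvement and no lower bound for this model.

For a single pair that is always matched, instability is the distance between the expected payoff and the value of the game. Low external regret does not control this distance.

\begin{example}\label{ex:pennies}
Let the pair play matching pennies, whose value is $0$:
\[
A=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\]
If the agents cycle through the four pure profiles, both have bounded external regret, but the instability is $1$ in every round. If instead one agent plays uniformly, the instability is $0$ whatever the other does. Thus the agents can experiment safely if they take turns.
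\end{example}

\textbf{Learning in two-sided matching.} Bandit models of matching go back to \cite{DK,LMJ}. Jagadeesan et al.\ \cite{JWWJS} measure instability by the smallest stabilizing subsidy, and bound it by matching on optimistic utilities. Like \cite{AD}, we use their argument to pass from pairs to the market. They also prove a lower bound of order $N^{3/2}\sqrt T$ for $N$ agents with monetary transfers. Our lower bound concerns markets without transfers, has exactly opposed payoffs, and accounts for the actions.

\textbf{Learning in games.} Write $\bd=\bmm+\bk$. The algorithm of \cite{AD} builds on the UCB method of \cite{OLO}. Since then, with observed actions, the duality gap in round $n$ has been brought down to $\tilde O(\bd^2/\sqrt n)$ by Hait et al.\ \cite{HLLZ} and to the optimal $\tilde O(\sqrt{\bd/n})$ by Zhang \cite{Z1}. The latter is the closest work to ours. With observed actions and bounded rewards, it could replace our learner inside the market. Its estimator reweights the reward according to the opponent's action, so it cannot be used when that action is hidden.

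With hidden actions the known rates are slower. High-probability bounds on the duality gap include $\tilde O((\bd/n)^{1/5})$ \cite{CLWZ} and $\tilde O(\bd^2n^{-1/4})$ \cite{F2}, where the dependence on $\bd$ is worked out in \cite{Z1}. The simplified bound in the main theorem of \cite{Z2}, restricted to one state, is $\tilde O(\bd\,n^{-1/4})$. Fiegel et al.\ \cite{F1} obtain $n^{-1/3}$ in expectation and $(\bd/n)^{1/4}$ in $L^2$, and give lower bounds with the same exponents of $n$ for uncoupled players. Used to bound instability, these results give regret of order $T^{2/3}$ at best. We reach $\sqrt T$ by controlling the payoff directly.

Several of our ingredients are borrowed. Playing the running average of an auxiliary learner, and recovering the learner's payoffs from a difference of estimates, are ideas of \cite{CLWZ}. Importance weighting by the played average, together with a telescoping sum of logarithms of cumulative weights, appears in \cite{Z1}. The exploration bonus follows Exp3.P \cite{ACFS}. What we add is the schedule in which each learner is played against the partner's average, and a constraint on the accumulated bonus that makes every such round accurate.

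\subsection{Contributions}
Let $\mu=\min\{\bp,\ba\}$ be the largest possible size of a matching.

\paragraph{1) Upper bound:} We achieve regret $\tilde O(\sqrt{T\bd\bp\ba\mu})$ with high probability, for all horizons at once (Theorem~\ref{thm:upper}). This improves the corrected bound of \cite{AD} by a factor of order $\sqrt{\min\{\bmm,\bk\}}$, up to logarithms, and uses less feedback.

\paragraph{2) Lower bound:} We show that this rate is optimal in all five parameters (Theorem~\ref{thm:lower}).

\paragraph{3) Learning a single game:} With hidden actions, we keep the payoff within $\tilde O(\sqrt{\bd/n})$ of the value in every round. A damped version keeps the duality gap below $\tilde O((\bd/n)^{1/4})$ in every round (Theorem~\ref{thm:pair}).

\paragraph{4) Equilibrium strategies:} We also bound a stricter form of instability, which vanishes exactly at matching equilibria (Theorem~\ref{thm:strict}).

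\paragraph{Paper structure.} Sections~\ref{sec:prelim} and~\ref{sec:setting} fix the notation and the model. Section~\ref{sec:algo} describes the algorithm, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:concl} lists open problems. The Appendix contains the complete proofs.

\section{Preliminaries and Notation}\label{sec:prelim}
\textbf{Notation.} Logarithms are natural, and $\tilde O$ suppresses logarithmic factors. The simplex in $\mathbb R^{\bmm}$ is $\Delta_{\bmm}$, its vertices are $e_i$, and $\one$ is the all-ones vector. We write $H(u)=-\sum_iu(i)\log u(i)$ for entropy and $\KL$ for relative entropy.

\subsection{Two-player zero-sum games}
In the zero-sum game (ZSG) with matrix $A\in[-1,1]^{\bmm\times\bk}$, strategies $x\in\Delta_{\bmm}$ and $y\in\Delta_{\bk}$ give $x^\top Ay$ to the row player and $-x^\top Ay$ to the column player. By the minimax theorem there are a value $V^\star$ and strategies $x^\star,y^\star$ such that
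\begin{equation}\label{eq:minimax}
x^\top Ay^\star\le V^\star\le x^{\star\top}Ay\qquad\text{for all }x,y.
\end{equation}
The \emph{value error} of $(x,y)$ is $|x^\top Ay-V^\star|$. It is at most the \emph{duality gap}
\[
\Gap(x,y)=\max_i(Ay)_i-\min_j(A^\top x)_j,
\]
which is the sum of the two players' gains from their best deviations.

\subsection{Two-sided matching}
The sides are $\cP$ and $\cA$, of sizes $\bp$ and $\ba$. For an agent $q$, let $OS(q)$ be the opposite side. A matching $\mt$ is a set of disjoint pairs in $\cP\times\cA$. The partner of $q$ is $\mt(q)$, and $\mt(q)=\bot$ if $q$ is single.

Suppose each agent $q$ has scores $\bar V_{q,q'}$ for $q'\in OS(q)\cup\{\bot\}$. It lists the agents $q'$ with $\bar V_{q,q'}\ge\bar V_{q,\bot}$ in decreasing order of score, breaking ties by a fixed rule. On these lists the Gale--Shapley (GS) algorithm returns a stable matching $\mt$ \cite{GS,RS}. In particular, for every agent $q$ and every $(p,a)\in\cP\times\cA$,
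\begin{equation}\label{eq:gs}
\bar V_{q,\mt(q)}\ge\bar V_{q,\bot},\qquad
\min\big\{\bar V_{p,a}-\bar V_{p,\mt(p)},\ \bar V_{a,p}-\bar V_{a,\mt(a)}\big\}\le0.
\end{equation}

\section{Problem Setting}\label{sec:setting}
The model is that of \cite{AD}, except that the partner's action is never revealed.

\subsection{Learning Problem}
Each pair $(p,a)\in\cP\times\cA$ has an unknown matrix $A_{p,a}\in[-1,1]^{\bmm\times\bk}$, and $A_{a,p}=-A_{p,a}^\top$. The value of $A_{q,q'}$ is $V^\star_{q,q'}$. A single agent $q$ receives its outside option $U_{q,\bot}\in[-1,1]$. Step $t$ proceeds as follows.
\begin{enumerate}
\item The agents submit preference lists, and the platform selects a matching $\mt_t$.
\item Each matched agent $q$ learns who its partner is and picks a mixed strategy. We denote the profile of these strategies by $X_t$.
\item The actions $i_q^t$ are drawn independently from these strategies.
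\item Each matched agent $q$ observes only its own action and its own reward $r_q^t$.
\end{enumerate}
A step at which $p$ and $a$ are matched is a \emph{meeting} of that pair.

\begin{assumption}\leavevmode
\begin{enumerate}[label=A\arabic*.]
\item Each agent knows its side, its outside option, and the numbers $\bp,\ba,\bmm,\bk$.
\item The agents follow the prescribed algorithm and report their lists truthfully.
\item Given the past, the matching and the current actions, the noise $\zeta=r_q^t-A_{q,\mt_t(q)}(i_q^t,i^t_{\mt_t(q)})$ satisfies $\E e^{s\zeta}\le e^{s^2/2}$ for all real $s$.
\end{enumerate}
\end{assumption}
The two rewards of a pair may be exact opposites, as in \cite{AD}, but we do not need this. Partners exchange no messages and share no randomness.

\subsection{Equilibrium}
Given a matching $\mt$ and strategies $X=\{x_q\}$, let $U_q=x_q^\top A_{q,\mt(q)}x_{\mt(q)}$ if $q$ is matched, and $U_q=U_{q,\bot}$ otherwise. For a matched agent, let $U_q^{\rm br}=\max_i(A_{q,\mt(q)}x_{\mt(q)})_i$ be the payoff of a best response.

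\begin{definition}[Matching Equilibrium \cite{JW,AD}]\label{def:eq}
The outcome $(\mt,X)$ is a \emph{matching equilibrium} if (i) $U_q\ge U_{q,\bot}$ for all $q$, (ii) $U_q=U_q^{\rm br}$ for all matched $q$, and (iii) no pair $(p,a)$ has both $V^\star_{p,a}>U_p$ and $V^\star_{a,p}>U_a$.
\end{definition}

\paragraph{Challenges:} An agent that does not see its partner's action cannot attribute a reward to a matrix entry. It can run a no-regret algorithm, but then only the average of its strategies is guaranteed to be good (Example~\ref{ex:pennies}). If both partners play only their averages, neither learner receives payoffs against the other learner, which is what the no-regret argument needs.

\subsection{Regret}
\begin{definition}[Matching Instability \cite{AD}]\label{def:mi}
$\MI(\mt,X)$ is the minimum of $\sum_qs_q$ over subsidies $s$ that satisfy
\begin{align}
&\min\{V^\star_{p,a}-U_p-s_p,\ V^\star_{a,p}-U_a-s_a\}\le0&&\text{for all }(p,a),\tag{C1}\label{C1}\\
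&U_q+s_q\ge U_{q,\bot}&&\text{for all }q,\tag{C2}\label{C2}\\
&U_q+s_q\ge V^\star_{q,\mt(q)}&&\text{for all matched }q,\tag{C3}\label{C3}\\
&s_q\ge0&&\text{for all }q.\tag{C4}\label{C4}
\end{align}
\end{definition}
We also consider the \emph{strict instability} $\MI^+(\mt,X)$, in which \eqref{C3} is replaced by
\begin{equation}
U_q+s_q\ge U_q^{\rm br}\qquad\text{for all matched }q.\tag{C3$^+$}\label{C3p}
\end{equation}

\begin{proposition}\label{prop:basic}
Every outcome satisfies $0\le\MI\le\MI^+\le4\mu$. Moreover, $\MI^+(\mt,X)=0$ if and only if $(\mt,X)$ is a matching equilibrium.
\end{proposition}

\noindent\textbf{Regret:} As in \cite{AD}, an algorithm is evaluated by $R_T=\sum_{t=1}^T\MI(\mt_t,X_t)$.

\section{Cross-Play Algorithm}\label{sec:algo}
Each agent runs one copy of Algorithm~\ref{alg:pair} for each possible partner. A copy advances only when that pair meets. Its parameters are a confidence level $L\ge2$ and a damping exponent $\beta\in\{0,1\}$. The main theorem uses $\beta=0$. We put
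\begin{equation}\label{eq:eps}
\alpha=\frac1{2+2\beta},\qquad L_n=L+\log n,\qquad \varepsilon_n=L_n\Big(\frac{24\bd}{n}\Big)^{\alpha}.
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{CrossPlay}$(L,\beta)$, written for the row agent. The column agent does the same with $\bk,v_\ell,\bar y_\ell,\tilde y_\ell$ in place of $\bmm,u_\ell,\bar x_\ell,\tilde x_\ell$.}\label{alg:pair}
\begin{algorithmic}[1]
\State $S_0=1$, \ $W_0=\one/\bmm$, \ $\hat G_0=B_0=0\in\mathbb R^{\bmm}$
\For{block $\ell=1,2,\dots$}
\State $K_{\ell-1}=\{u\in\Delta_{\bmm}:\ip{u}{B_{\ell-1}}\le12L\}$
\State $u_\ell=\argmax_{u\in K_{\ell-1}}\{\ip{u}{\hat G_{\ell-1}+2B_{\ell-1}}+H(u)\}$ \Comment{uniform if $K_{\ell-1}=\emptyset$}
\State $\lambda_\ell=S_{\ell-1}^{-\beta}$, \ $\omega_\ell=L^2/(L+\log S_{\ell-1})^2$, \ $\eta_\ell=\omega_\ell\lambda_\ell^2/(16\bd S_{\ell-1})$
\State $S_\ell=S_{\ell-1}+\eta_\ell$, \ $W_\ell=W_{\ell-1}+\eta_\ell u_\ell$
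\State $\bar x_\ell=W_\ell/S_\ell$, \ $\tilde x_\ell=(1-\lambda_\ell)\bar x_\ell+\lambda_\ell u_\ell$ \Comment{average and probe}
\State at the next three meetings, play own part of $(\bar x_\ell,\bar y_\ell)$, $(\bar x_\ell,\tilde y_\ell)$, $(\tilde x_\ell,\bar y_\ell)$
\State $\xi^0_\ell=re_i/\bar x_\ell(i)$, with own action $i$ and reward $r$ from the first of these meetings
\State $\xi^1_\ell=re_i/\bar x_\ell(i)$, with $i$ and $r$ from the meeting at which the partner probes
\State $\hat g_\ell=\big(\xi_\ell^1-(1-\lambda_\ell)\xi_\ell^0\big)/\lambda_\ell$, \ and $b_\ell(i)=\omega_\ell\eta_\ell/(\bd\,W_\ell(i))$ for all $i$
\State $\hat G_\ell=\hat G_{\ell-1}+\eta_\ell\hat g_\ell$, \ $B_\ell=B_{\ell-1}+b_\ell$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{CrossPlay-MG}$(\delta,\beta)$}\label{alg:market}
\begin{algorithmic}[1]
\State $L=\log(4\bd\bp\ba/\delta)$; \ $\bar V_{q,\bot}=U_{q,\bot}$ and $\bar V_{q,q'}=1$ for all $q$ and $q'\in OS(q)$
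\For{$t=1,2,\dots$}
\State each agent submits the list induced by its scores $\bar V$, and GS returns $\mt_t$
\State each pair in $\mt_t$ plays the next meeting of its \textsc{CrossPlay}$(L,\beta)$
\For{each matched agent $q$}
\State let $\hat V_n$ be the mean reward of $q$ over its $n$ meetings with $\mt_t(q)$ so far
\State $\bar V_{q,\mt_t(q)}=\hat V_n+83\,\varepsilon_n$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The numbers $S_\ell,\lambda_\ell,\omega_\ell,\eta_\ell$ are deterministic, so partners stay synchronized by counting their meetings. The factor $\omega_\ell$ serves only to make the algorithm independent of the horizon.

For $\beta=0$ the probe is the auxiliary strategy itself. When the column agent plays $v_\ell$, the row agent plays its average. Ordinary importance weighting then estimates $Av_\ell$ without knowledge of the column action. The two auxiliary learners thus receive the feedback of a game against each other, although they never play each other. Their averages approach the minimax strategies. In addition, $u_\ell$ is a smoothed best response to the partner's average, so we expect its payoff against that average to be near the value.

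This last step is unjustified if $u_\ell$ concentrates on poorly estimated actions. The vector $B_\ell$ bounds the estimation errors, and the constraint $K_\ell$ limits the weight on such actions. The key point of the analysis is that the constraint never removes a minimax strategy.

Whenever the constraint is strictly feasible, $u_\ell(i)$ is proportional to $\exp(\hat G_{\ell-1}(i)+(2-\nu)B_{\ell-1}(i))$ for a scalar $\nu\ge0$. An update therefore needs only a one-dimensional search, and an agent stores $O(\bd)$ numbers per partner.

\section{Results}\label{sec:results}
Throughout, $\delta\in(0,1)$ and $\Lambda_T=\log(4\bd\bp\ba T/\delta)$. Recall that $\bd=\bmm+\bk$ and $\mu=\min\{\bp,\ba\}$.

\begin{theorem}\label{thm:upper}
Run Algorithm~\ref{alg:market} with $\beta=0$. With probability at least $1-\delta$, for every $T\ge1$,
\[
R_T\le5500\,\Lambda_T\sqrt{T(\bmm+\bk)\,\bp\ba\,\mu}.
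\]
The bound is witnessed by subsidies under which each agent $q$ receives at most $2750\,\Lambda_T\sqrt{T\bd\,|OS(q)|}$ in total.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix positive integers $T,\bp,\ba,\bmm,\bk$. Consider any randomized algorithm that chooses $(\mt_t,X_t)$ knowing $T$, the outside options, and all earlier actions and rewards of all agents. There is an instance with rewards in $\{-1,1\}$, opposite within each pair, on which
\[
\E[R_T]\ge\frac1{80}\min\Big\{T\mu,\ \sqrt{T\max\{\bmm,\bk\}\,\bp\ba\,\mu}\Big\}.
\]
\end{theorem}

Proposition~\ref{prop:basic} gives $R_T\le4T\mu$. With $\delta=1/(4T\mu)$, the failure event of Theorem~\ref{thm:upper} therefore adds at most $1$ to the expected regret. The two theorems yield the following.

\begin{corollary}
Whether or not actions are observed, the minimax expected regret is
\[
\min\Big\{T\mu,\ \sqrt{T(\bmm+\bk)\,\bp\ba\,\mu}\Big\}
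\]
up to a factor $O(\log(\bd\bp\ba T))$.
\end{corollary}

\paragraph{Comparison with the UCB bound.} The bound $\tilde O(\sqrt{T\bmm\bk\bp\ba})$ stated in \cite[Theorem~1]{AD} cannot hold for all market sizes. For $\bmm=\bk=1$, $\bp=\ba=N$ and $T=N^2$, it reads $\tilde O(N^2)$, whereas Theorem~\ref{thm:lower} gives $N^{5/2}/80$. The discrepancy comes from the final Cauchy--Schwarz step of that proof, which needs the sample counts of all pairs to sum to at most $T$. They can sum to $T\mu$, because up to $\mu$ pairs play at each step. With this count the argument gives $\tilde O(\sqrt{T\bmm\bk\bp\ba\mu})$, which agrees with the stated bound when $\mu=1$. Theorem~\ref{thm:upper} replaces $\bmm\bk$ by $\bmm+\bk$ in it.

\subsection{A single game}
Theorem~\ref{thm:upper} rests on a guarantee for every individual meeting.

\begin{theorem}\label{thm:pair}
Let two agents play $A\in[-1,1]^{\bmm\times\bk}$ using Algorithm~\ref{alg:pair} with $L=\log(4\bd/\delta)$. Let $(x^n,y^n)$ be the profile played at meeting $n$, and let $\ell=\lceil n/3\rceil$ be its block. With probability at least $1-\delta$, the following hold for every $n\ge1$.
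\begin{enumerate}[label=(\alph*)]
\item $|x^{n\top}Ay^n-V^\star|\le41\,\varepsilon_n$.
\item $\Gap(\bar x_\ell,\bar y_\ell)\le24\,\varepsilon_n$.
\item If $\beta=1$, then $\Gap(x^n,y^n)\le25\,\varepsilon_n$.
\item Each agent's mean reward over the first $n$ meetings is within $83\,\varepsilon_n$ of its value.
\end{enumerate}
\end{theorem}

For $\beta=0$, part (a) gives value error $O(\sqrt{\bd/n}\,\log(\bd n/\delta))$. This does not conflict with the lower bounds of \cite{F1}, since a probe may be exploitable. For $\beta=1$, part (c) attains the $L^2$ rate $(\bd/n)^{1/4}$ of \cite{F1}, up to logarithms, on one high-probability event that covers all rounds.

\subsection{Strict instability}
Let $\bar X_t$ be the profile in which each pair of $\mt_t$ uses the averages of its current block. Each agent knows its own part of $\bar X_t$.

\begin{theorem}\label{thm:strict}
For Algorithm~\ref{alg:market}, with probability at least $1-\delta$ and for every $T\ge1$,
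\begin{align*}
\sum_{t=1}^T\MI^+(\mt_t,\bar X_t)&\le5500\,\Lambda_T\sqrt{T\bd\bp\ba\mu}&&\text{if }\beta=0,\\
\sum_{t=1}^T\MI^+(\mt_t,X_t)&\le2500\,\Lambda_T\,(\bd\bp\ba)^{1/4}(T\mu)^{3/4}&&\text{if }\beta=1.
\end{align*}
\end{theorem}

Thus, in the run of Theorem~\ref{thm:upper}, the agents learn equilibrium strategies as well as values. With damping, the outcomes actually played satisfy all conditions of Definition~\ref{def:eq} up to an error that vanishes on average. We do not claim that the exponent $3/4$ is optimal.

\section{Conclusion and Future Work}\label{sec:concl}
The cost of learning a zero-sum matching game is governed by the number of actions rather than the number of action pairs. Seeing the partner's action improves the minimax regret by at most a logarithmic factor.

Several questions remain. A \textbf{logarithmic gap} separates our bounds. Our constants are large, and we have not tested the algorithm empirically. The optimal \textbf{strict regret} of the played strategies under hidden actions is not settled here. Our proof uses the cancellation of the two payoffs, so \textbf{general-sum games} need a different argument. Finally, the matching is still computed by a platform, and the \textbf{decentralized} problem posed in \cite{AD} is not addressed.

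\begin{thebibliography}{99}
\bibitem{GS} D. Gale and L. S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1):9--15, 1962.
\bibitem{RS} A. E. Roth and M. Sotomayor. \emph{Two-Sided Matching}. Cambridge University Press, 1990.
\bibitem{DK} S. Das and E. Kamenica. Two-sided bandits and the dating market. In \emph{IJCAI}, 2005.
\bibitem{LMJ} L. T. Liu, H. Mania, and M. I. Jordan. Competing bandits in matching markets. In \emph{AISTATS}, 2020.
\bibitem{JWWJS} M. Jagadeesan, A. Wei, Y. Wang, M. I. Jordan, and J. Steinhardt. Learning equilibria in matching markets from bandit feedback. In \emph{NeurIPS}, 2021. arXiv:2108.08843.
\bibitem{AD} A. Athanasopoulos and C. Dimitrakakis. Learning in matching games with bandit feedback. arXiv:2506.03802, 2025.
\bibitem{JW} M. O. Jackson and A. Watts. Social games: Matching and the play of finitely repeated games. \emph{Games and Economic Behavior}, 70(1):170--191, 2010.
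\bibitem{OLO} B. O'Donoghue, T. Lattimore, and I. Osband. Matrix games with bandit feedback. In \emph{UAI}, 2021. arXiv:2006.05145.
\bibitem{HLLZ} S. Hait, P. Li, H. Luo, and M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.
\bibitem{Z1} Y. Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026.
\bibitem{CLWZ} Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng. From average-iterate to last-iterate convergence in games: A reduction and its applications. In \emph{NeurIPS}, 2025.
\bibitem{F2} C. Fiegel, P. M\'enard, T. Kozuno, M. Valko, and V. Perchet. Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242, 2026.
\bibitem{Z2} Y. Zhang. Fast last-iterate convergence in zero-sum Markov games with bandit feedback. arXiv:2610.05968, 2026.
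\bibitem{F1} C. Fiegel, P. M\'enard, T. Kozuno, M. Valko, and V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. In \emph{ICML}, 2025. arXiv:2604.16087.
\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.
\bibitem{LS} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\end{thebibliography}

\appendix
\section*{Appendix Outline}
\begin{itemize}
\item \textbf{Appendix~\ref{app:pair}} analyzes one pair and proves Theorem~\ref{thm:pair}.
\item \textbf{Appendix~\ref{app:prop}} proves Proposition~\ref{prop:basic}.
\item \textbf{Appendix~\ref{app:upper}} proves Theorems~\ref{thm:upper} and~\ref{thm:strict}.
\item \textbf{Appendix~\ref{app:lower}} proves Theorem~\ref{thm:lower}.
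\item \textbf{Appendix~\ref{app:facts}} states the standard inequalities (F1)--(F6) used in the proofs.
\end{itemize}

\section{Proof of Theorem~\ref{thm:pair}}\label{app:pair}
By the \emph{past} of a meeting we mean everything that precedes the draw of its actions, including events elsewhere in the market. We use only two properties: given the past, the actions are independent draws from the prescribed strategies, and the rewards satisfy A3. Let $\E_\ell$ denote expectation given the past of the first meeting of block $\ell$. All strategies of that block, and the vector $b_\ell$, are determined by this past.

A prime marks a quantity of the column agent. That agent is the row agent of $-A^\top$, so every statement below has a symmetric counterpart. Define
\[
G_\ell=\sum_{h\le\ell}\eta_hAv_h,\qquad
F_\ell(u)=\ip{u}{\hat G_\ell+2B_\ell}+H(u),\qquad
Z_\ell=\sum_iu_\ell(i)\,e^{\eta_\ell\hat g_\ell(i)+2b_\ell(i)}.
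\]
Since $\bd\ge2$, we have $L\ge\log8>2$. Also $L\ge\log\bd$.

\subsection{Step sizes}
\begin{lemma}\label{lem:steps}
The following hold on every sample path.
\begin{enumerate}[label=(\alph*)]
\item $0\le b_\ell(i)\le\eta_\ell\le\frac1{32}$, \ $\dfrac{\eta_\ell}{\lambda_\ell\bar x_\ell(i)}\le\dfrac18$, \ and \ $\dfrac{8\eta_\ell^2}{\lambda_\ell^2\bar x_\ell(i)}\le b_\ell(i)$.
\item $\sum_{h\le\ell}\big(3\ip{u_h}{b_h}+3\ip{v_h}{b'_h}+32\eta_h^2\big)\le5L$.
\item If $\ell=\lceil n/3\rceil$, then $L/S_\ell\le L/S_{\ell-1}\le\varepsilon_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\step{Part (a)} Since $\omega_\ell,\lambda_\ell\le1\le S_{\ell-1}$, we have $\eta_\ell\le1/32$ and $S_\ell\le\frac{33}{32}S_{\ell-1}$. Since $W_\ell(i)\ge1/\bmm\ge1/\bd$, we have $b_\ell(i)\le\eta_\ell$. The other two claims follow from
\[
\frac{\eta_\ell}{\lambda_\ell^2\bar x_\ell(i)}=\frac{\omega_\ell S_\ell}{16\bd S_{\ell-1}W_\ell(i)}\le\frac{\omega_\ell}{8\bd\,W_\ell(i)}\le\frac18.
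\]

\step{Part (b)} Put $\gamma_h=\log(S_h/S_{h-1})$, so that $\eta_h/S_h\le\gamma_h\le1/32$. The sequence $\omega_h$ is decreasing and $\omega_1=1$. Hence
\[
\Gamma:=\sum_{h\le\ell}\omega_h\gamma_h
=\sum_{h\le\ell}\omega_{h+1}\gamma_h+\sum_{h\le\ell}(\omega_h-\omega_{h+1})\gamma_h
\le\int_0^\infty\frac{L^2\,dz}{(L+z)^2}+\frac1{32}=L+\frac1{32}.
\]
Next, $\ip{u_h}{b_h}=\omega_hc_h$, where $c_h=\frac1\bd\sum_i\big(1-W_{h-1}(i)/W_h(i)\big)$. By $1-1/z\le\log z$ and Jensen's inequality, for every $j$,
\[
\sum_{h\le j}c_h\le\frac1\bd\sum_i\log\big(\bmm W_j(i)\big)\le\frac\bmm\bd\log S_j=\frac\bmm\bd\sum_{h\le j}\gamma_h.
\]
Summation by parts against the positive decreasing weights $\omega_h$ gives $\sum_{h\le\ell}\ip{u_h}{b_h}\le\frac\bmm\bd\Gamma$. In the same way, $\sum_{h\le\ell}\ip{v_h}{b'_h}\le\frac\bk\bd\Gamma$. Finally, $32\eta_h^2\le\omega_h\eta_h/S_{h-1}\le\frac{33}{32}\omega_h\gamma_h$. The sum in (b) is therefore at most $(3+\frac{33}{32})(L+\frac1{32})\le5L$.

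\step{Part (c)} For $h\le\ell$ we have $S_{h-1}\le h\le n$, so $\omega_h\ge(L/L_n)^2$. Recall that $1/\alpha=2+2\beta$. By convexity,
\[
S_h^{1/\alpha}-S_{h-1}^{1/\alpha}\ge2S_{h-1}^{1+2\beta}\eta_h=\frac{\omega_h}{8\bd}.
\]
Since $S_0=1$, it follows that $S_{\ell-1}^{1/\alpha}\ge\frac{\ell}{8\bd}(L/L_n)^2\ge\frac n{24\bd}(L/L_n)^2$. As $2\alpha\le1$, we obtain
\[
L/S_{\ell-1}\le L\,(L_n/L)^{2\alpha}(24\bd/n)^\alpha\le\varepsilon_n.\qedhere
\]
\end{proof}

\subsection{The good event}
\begin{lemma}\label{lem:event}
There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for both agents and all $\ell,i,n$,
\begin{align}
|\hat G_\ell(i)-G_\ell(i)|&\le B_\ell(i)+L,\tag{E1}\label{E1}\\
\sum_{h\le\ell}(\log Z_h+\log Z'_h)&\le7L,\tag{E2}\label{E2}\\
\Big|\sum_{j\le n}(r^j-x^{j\top}Ay^j)\Big|&\le n\varepsilon_n.\tag{E3}\label{E3}
\end{align}
Here $r^j$ is the row agent's reward at meeting $j$.
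\end{lemma}

\begin{proof}
\step{One meeting} Condition on the past of a meeting with profile $(x,y)$, where $x(i)>0$. Let $I$ be the row action, $r$ the reward, $\xi=re_I/x(I)$ and $g=(Ay)_i$. By A3, and by (F2) applied to the column action,
\[
\E[e^{sr}\mid I=i]\le e^{sg+s^2}.
\]
Let $|\theta|\le x(i)/2$ and $s=\theta/x(i)$. Then $|sg+s^2|\le\frac32|s|\le1$, so (F1) gives $e^{sg+s^2}\le1+sg+4s^2$. Therefore
\begin{equation}\label{eq:onemeeting}
\E e^{\theta\xi(i)}\le1-x(i)+x(i)(1+sg+4s^2)\le\exp\Big(\theta g+\frac{4\theta^2}{x(i)}\Big).
\end{equation}

\step{One block} Apply \eqref{eq:onemeeting} to $\xi_\ell^1$ with $\theta=\pm\eta_\ell/\lambda_\ell$, and then to the earlier $\xi_\ell^0$ with $\theta=\mp(1-\lambda_\ell)\eta_\ell/\lambda_\ell$. Lemma~\ref{lem:steps}(a) shows that these values are admissible, and that the two quadratic terms sum to at most $b_\ell(i)$. Since $\tilde y_\ell-(1-\lambda_\ell)\bar y_\ell=\lambda_\ell v_\ell$, the tower rule gives
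\begin{equation}\label{eq:oneblock}
\E_\ell\,e^{\pm\eta_\ell\hat g_\ell(i)}\le\exp\big(\pm\eta_\ell(Av_\ell)_i+b_\ell(i)\big).
\end{equation}

\step{Event \eqref{E1}} By \eqref{eq:oneblock}, $\exp\big(\pm(\hat G_\ell(i)-G_\ell(i))-B_\ell(i)\big)$ is a nonnegative supermartingale that starts at $1$. By (F3), and a union bound over both signs and all $\bd$ actions, \eqref{E1} fails with probability at most $2\bd e^{-L}$.

\step{Event \eqref{E2}} We have $|\eta_\ell(Av_\ell)_i+3b_\ell(i)|\le4\eta_\ell\le1$. By \eqref{eq:oneblock} and (F1),
\[
\E_\ell Z_\ell\le\sum_iu_\ell(i)e^{\eta_\ell(Av_\ell)_i+3b_\ell(i)}
\le\exp\big(\eta_\ell u_\ell^\top Av_\ell+3\ip{u_\ell}{b_\ell}+16\eta_\ell^2\big).
\]
So by (F3), except with probability $e^{-L}$, for all $\ell$,
\[
\sum_{h\le\ell}\log Z_h\le L+\sum_{h\le\ell}\big(\eta_hu_h^\top Av_h+3\ip{u_h}{b_h}+16\eta_h^2\big).
\]
In the column agent's version of this inequality, the payoff term is $-\eta_hu_h^\top Av_h$. Adding the two and using Lemma~\ref{lem:steps}(b) gives \eqref{E2}, except with probability $2e^{-L}$.

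\step{Event \eqref{E3}} By A3 and (F2), each summand has conditional moment generating function at most $e^{s^2}$. Since $(24\bd)^\alpha\ge2$ and $\alpha\le1/2$, we have $n\varepsilon_n\ge2L_n\sqrt n$. By (F4), the failure probability for one agent is at most
\[
\sum_{n\ge1}2e^{-L_n^2}\le\sum_{n\ge1}\frac{2e^{-2L}}{n^2}\le e^{-L}.
\]
The total failure probability is at most $(2\bd+4)e^{-L}\le4\bd e^{-L}=\delta$.
\end{proof}

\subsection{Minimax strategies remain feasible}
The rest of the argument is deterministic and takes place on $\mathcal E$. Fix $x^\star,y^\star$ as in \eqref{eq:minimax}, and center the cumulative payoffs:
\[
D_\ell=G_\ell-(S_\ell-1)V^\star\one,\qquad D'_\ell=G'_\ell+(S_\ell-1)V^\star\one.
\]
Since $S_\ell-1=\sum_{h\le\ell}\eta_h$, \eqref{eq:minimax} gives
\begin{equation}\label{eq:star}
\ip{x^\star}{D_\ell}\ge0,\qquad\ip{y^\star}{D'_\ell}\ge0.
\end{equation}
By \eqref{E1} and $0\le H\le L$, every $u\in\Delta_{\bmm}$ satisfies
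\begin{equation}\label{eq:sandwich}
\ip{u}{D_\ell+B_\ell}-L\ \le\ F_\ell(u)-(S_\ell-1)V^\star\ \le\ \ip{u}{D_\ell+3B_\ell}+2L.
\end{equation}
For the column agent the same holds with $-V^\star$ in place of $V^\star$.

\begin{lemma}\label{lem:feasible}
On $\mathcal E$, for every $\ell\ge0$,
\[
\ip{x^\star}{B_\ell}\le11L,\qquad\text{and}\qquad\ip{u}{D_\ell+B_\ell}\le11L\quad\text{for all }u\in K_\ell.
\]
The symmetric statements hold for the column agent.
\end{lemma}

\begin{proof}
We use induction on $\ell$, for both agents together. For $\ell=0$ the left-hand sides vanish. Assume the statements for $\ell-1$. The vectors $B_h$ are nondecreasing and $b_\ell(i)\le1/32$. Hence $\ip{x^\star}{B_h}<12L$ and $\ip{y^\star}{B'_h}<12L$ for all $h\le\ell$. Thus the sets $K_0\supseteq\dots\supseteq K_\ell$ are strictly feasible, and $\Phi_h=\max_{K_h}F_h$ is well defined for $h\le\ell$.

\step{Growth of the potential} Let $1\le h\le\ell$. Strict feasibility provides a Lagrange multiplier $\nu\ge0$ for the problem that defines $u_h$. For some constant $\kappa$,
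\[
\log u_h(i)=\hat G_{h-1}(i)+(2-\nu)B_{h-1}(i)-\kappa,\qquad\nu\big(\ip{u_h}{B_{h-1}}-12L\big)=0.
\]
Consequently, for $u\in K_{h-1}$,
\[
F_{h-1}(u)+\KL(u\|u_h)=\kappa+\nu\ip{u}{B_{h-1}}\le\kappa+12L\nu=F_{h-1}(u_h)=\Phi_{h-1}.
\]
For $u\in K_h\subseteq K_{h-1}$, this inequality and (F5) give
\[
F_h(u)\le\Phi_{h-1}+\ip{u}{\eta_h\hat g_h+2b_h}-\KL(u\|u_h)\le\Phi_{h-1}+\log Z_h.
\]
So $\Phi_h\le\Phi_{h-1}+\log Z_h$. We sum over $h$ and over both agents. Since $\Phi_0+\Phi'_0=\log\bmm+\log\bk\le2L$, \eqref{E2} yields
\[
\Phi_\ell+\Phi'_\ell\le9L.
\]

\step{Closing the induction} Let $u\in K_\ell$, and recall that $y^\star\in K'_\ell$. Adding the lower bounds in \eqref{eq:sandwich} for the two agents cancels the terms in $V^\star$:
\[
\ip{u}{D_\ell+B_\ell}+\ip{y^\star}{D'_\ell+B'_\ell}-2L\le F_\ell(u)+F'_\ell(y^\star)\le9L.
\]
The second inner product is nonnegative by \eqref{eq:star}, so $\ip{u}{D_\ell+B_\ell}\le11L$. Taking $u=x^\star\in K_\ell$ and using \eqref{eq:star} again gives $\ip{x^\star}{B_\ell}\le11L$. The argument for the column agent is symmetric.
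\end{proof}

\subsection{Payoffs at each meeting}
\begin{proof}[Proof of Theorem~\ref{thm:pair}]
We work on $\mathcal E$. Since $S_\ell\bar y_\ell=\one/\bk+\sum_{h\le\ell}\eta_hv_h$, every $u\in\Delta_{\bmm}$ satisfies
\begin{equation}\label{eq:avg}
\big|S_\ell(u^\top A\bar y_\ell-V^\star)-\ip{u}{D_\ell}\big|=\big|u^\top A\one/\bk-V^\star\big|\le2.
\end{equation}

\step{The averages are nearly optimal} We claim that $\ip{u}{D_\ell}\le11L$ for all $u\in\Delta_{\bmm}$. For $u\in K_\ell$ this follows from Lemma~\ref{lem:feasible}. If $u\notin K_\ell$, then $\ip{x^\star}{B_\ell}<12L<\ip{u}{B_\ell}$. Choose $\tau\in(0,1)$ so that $w=(1-\tau)x^\star+\tau u$ has $\ip{w}{B_\ell}=12L$. Then $w\in K_\ell$, and \eqref{eq:star} and Lemma~\ref{lem:feasible} give
\[
\tau\ip{u}{D_\ell}\le\ip{w}{D_\ell}\le11L-12L<0.
\]
This proves the claim. By \eqref{eq:avg} and symmetry,
\begin{equation}\label{eq:safe}
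\max_i(A\bar y_\ell)_i\le V^\star+\frac{12L}{S_\ell},\qquad\min_j(A^\top\bar x_\ell)_j\ge V^\star-\frac{12L}{S_\ell}.
\end{equation}
Together with Lemma~\ref{lem:steps}(c), this proves (b).

\step{Each learner does well against the partner's average} Since $x^\star\in K_{\ell-1}$, we have $F_{\ell-1}(u_\ell)\ge F_{\ell-1}(x^\star)$. By \eqref{eq:sandwich} and \eqref{eq:star},
\[
\ip{u_\ell}{D_{\ell-1}}+3\ip{u_\ell}{B_{\ell-1}}+2L\ge-L.
\]
The constraint $\ip{u_\ell}{B_{\ell-1}}\le12L$ now gives $\ip{u_\ell}{D_{\ell-1}}\ge-39L$. The entries of $D_\ell-D_{\ell-1}$ are at least $-2\eta_\ell$, and $2+2\eta_\ell\le2L$. By \eqref{eq:avg} and symmetry,
\begin{equation}\label{eq:cross}
u_\ell^\top A\bar y_\ell\ge V^\star-\frac{41L}{S_\ell},\qquad\bar x_\ell^\top Av_\ell\le V^\star+\frac{41L}{S_\ell}.
\end{equation}
By \eqref{eq:safe} and \eqref{eq:cross}, the three numbers $\bar x_\ell^\top A\bar y_\ell$, $\bar x_\ell^\top Av_\ell$ and $u_\ell^\top A\bar y_\ell$ lie within $41L/S_\ell\le41\varepsilon_n$ of $V^\star$. The expected payoff at each meeting of the block is a convex combination of them. This proves (a).

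\step{Duality gap of the played profile} Replacing one average by its probe changes the duality gap by at most $2\lambda_\ell$. For $\beta=1$ we have $2\lambda_\ell\le L/S_{\ell-1}\le\varepsilon_n$, so (c) follows from (b).

\step{Mean rewards} Since $\alpha\le1/2$,
\begin{equation}\label{eq:sumeps}
\sum_{j\le n}\varepsilon_j\le L_n(24\bd)^\alpha\,\frac{n^{1-\alpha}}{1-\alpha}\le2n\varepsilon_n.
\end{equation}
By (a), the mean of the first $n$ expected payoffs is within $82\varepsilon_n$ of the value. Adding \eqref{E3} proves (d).
\end{proof}

\section{Proof of Proposition~\ref{prop:basic}}\label{app:prop}
\begin{proof}
A best response earns at least the value, so \eqref{C3p} implies \eqref{C3}. Hence $0\le\MI\le\MI^+$.

Give a subsidy of $2$ to every agent on a smallest side and to every matched agent on the other side. This costs at most $4\mu$. All utilities and values lie in $[-1,1]$, so each subsidized agent satisfies its own constraints and makes its term in \eqref{C1} nonpositive. Every pair contains such an agent. The remaining agents are single and satisfy \eqref{C2} with equality. Thus $\MI^+\le4\mu$.

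The feasible set is a nonempty closed subset of the nonnegative orthant, so the minimum is attained. It is $0$ exactly when $s=0$ is feasible. For $s=0$, the constraints \eqref{C2}, \eqref{C3p} and \eqref{C1} are conditions (i), (ii) and (iii) of Definition~\ref{def:eq}.
\end{proof}

\section{Proof of Theorems~\ref{thm:upper} and~\ref{thm:strict}}\label{app:upper}
Fix a pair and a horizon $T$, and let the pair continue with fictitious meetings after step $T$. Each matching is chosen before the actions of its step, so the meetings occur at stopping times. The two conditional properties used in Appendix~\ref{app:pair} therefore hold along the meetings of this pair. Theorem~\ref{thm:pair} applies with failure probability $\delta/(\bp\ba)$.

By a union bound, its conclusions hold for all real meetings of all pairs up to step $T$ with probability at least $1-\delta$. These events decrease with $T$. Their intersection $\mathcal G$ therefore also has probability at least $1-\delta$.

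\subsection{Per step regret}
Let $s^t_q=280\,\varepsilon_n$ if step $t$ is the $n$th meeting of $q$ with its current partner. Let $s^t_q=0$ if $q$ is single.

\begin{lemma}\label{lem:subsidy}
On $\mathcal G$, the vector $s^t$ is feasible for $\MI(\mt_t,X_t)$ and for $\MI^+(\mt_t,\bar X_t)$. If $\beta=1$, it is also feasible for $\MI^+(\mt_t,X_t)$.
\end{lemma}

\begin{proof}
Let $\bar V$ be the scores used at step $t$. Theorem~\ref{thm:pair}(d) and the initial score $1$ give
\begin{equation}\label{eq:optimism}
\bar V_{q,q'}\ge V^\star_{q,q'}\qquad\text{for all }q\text{ and }q'\in OS(q).
\end{equation}

\step{Subsidized utilities cover the scores} We show that, under either $X_t$ or $\bar X_t$,
\begin{equation}\label{eq:cover}
U_q+s^t_q\ge\bar V_{q,\mt_t(q)}\qquad\text{for all }q.
\end{equation}
For a single agent this is an equality. At a first meeting the score is $1$, while $U_q\ge-1$ and $s_q^t\ge2$. At meeting $n\ge2$, part (d) of Theorem~\ref{thm:pair} gives
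\[
\bar V_{q,\mt_t(q)}\le V^\star_{q,\mt_t(q)}+166\,\varepsilon_{n-1}\le V^\star_{q,\mt_t(q)}+166\sqrt2\,\varepsilon_n.
\]
Part (a) for $X_t$, or part (b) for $\bar X_t$, gives $U_q\ge V^\star_{q,\mt_t(q)}-41\varepsilon_n$. Since $166\sqrt2+41<280$, \eqref{eq:cover} follows.

\step{The constraints} By \eqref{eq:optimism} and \eqref{eq:cover},
\[
V^\star_{q,q'}-U_q-s^t_q\le\bar V_{q,q'}-\bar V_{q,\mt_t(q)}\qquad\text{for all }q'\in OS(q).
\]
The second part of \eqref{eq:gs} now gives \eqref{C1}, and the choice $q'=\mt_t(q)$ gives \eqref{C3}. The first part of \eqref{eq:gs} and \eqref{eq:cover} give \eqref{C2}. Constraint \eqref{C4} is clear. Finally, $U_q^{\rm br}-U_q$ is at most the duality gap of the pair. So \eqref{C3p} follows from Theorem~\ref{thm:pair}(b) for $\bar X_t$, and from Theorem~\ref{thm:pair}(c) for $X_t$ when $\beta=1$.
\end{proof}

\subsection{Main theorem}
\begin{proof}[Proof of Theorems~\ref{thm:upper} and~\ref{thm:strict}]
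Let $N_{p,a}$ be the number of meetings of $(p,a)$ up to step $T$. For $n\le T$ we have $L_n\le\Lambda_T$. By \eqref{eq:sumeps}, each member of the pair receives at most
\begin{equation}\label{eq:perpair}
560\,\Lambda_T(24\bd)^\alpha N_{p,a}^{1-\alpha}
\end{equation}
over these meetings. A matching has at most $\mu$ pairs, so $\sum_{p,a}N_{p,a}\le T\mu$. By concavity of $z\mapsto z^{1-\alpha}$,
\[
\sum_{t\le T}\sum_qs_q^t\le1120\,\Lambda_T(24\bd)^\alpha\sum_{p,a}N_{p,a}^{1-\alpha}
\le1120\,\Lambda_T\,(24\,\bd\bp\ba)^\alpha(T\mu)^{1-\alpha}.
\]
For $\beta=0$ we have $\alpha=1/2$ and $1120\sqrt{24}<5500$. For $\beta=1$ we have $\alpha=1/4$ and $1120\cdot24^{1/4}<2500$. Lemma~\ref{lem:subsidy} now gives all three cumulative bounds on $\mathcal G$.

An agent $q$ has at most $T$ meetings, spread over $|OS(q)|$ partners. For $\beta=0$, \eqref{eq:perpair} and the Cauchy--Schwarz inequality bound its total subsidy by $560\sqrt{24}\,\Lambda_T\sqrt{T\bd\,|OS(q)|}$, and $560\sqrt{24}<2750$.
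\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We hide one bandit problem for each agent on the smaller side, and apply the change-of-measure argument of \cite{ACFS} to each of them.

\begin{proof}
The model is symmetric in the two sides, so assume $\bp\le\ba$. Put
\[
J=\max\{\bmm,\bk\},\qquad M=\ba J,\qquad\epsilon=\tfrac15\min\{1,\sqrt{M/T}\}.
\]

\step{The instances} Select a side whose agents have $J$ actions, and call these agents \emph{choosers}. Every pair contains exactly one chooser. Choosers have outside option $0$, and all other agents have outside option $-1$.

An instance is specified by labels $\theta_p\in\{0\}\cup(\cA\times\{1,\dots,J\})$ for $p\in\cP$. When the chooser of the pair $(p,a)$ plays $i$, its expected payoff is $\epsilon$ if $\theta_p=(a,i)$ and $-\epsilon$ otherwise. The other agent's action has no effect. The chooser's reward is an independent $\pm1$ variable with this mean, and the partner receives its negative. By (F2), A3 holds.

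Call $(p,a)$ \emph{good} if $\theta_p=(a,i)$ for some $i$. The chooser's value is $\epsilon$ in a good pair and $-\epsilon$ in any other pair. Call $p$ \emph{uncontested} if it has a good partner $a$, and $a$ belongs to no other good pair.

If $\theta_p=(a,i)$, let $\pi_{t,p}$ be the probability, given $(\mt_t,X_t)$, that $p$ is matched with $a$ and their chooser plays $i$. Define
\[
c_{t,p}=\begin{cases}
1&\text{if $\theta_p=0$ and $p$ is matched at step $t$},\\
1-\pi_{t,p}&\text{if $p$ is uncontested},\\
0&\text{otherwise}.
\end{cases}
\]

\step{Instability at one step} We claim that
\begin{equation}\label{eq:lbstep}
\MI(\mt_t,X_t)\ge\frac\epsilon2\sum_pc_{t,p}.
\end{equation}
Let $s$ be feasible, and first consider a matched $p$. If its pair is not good, the chooser has utility $-\epsilon$, and \eqref{C2} forces a subsidy of at least $\epsilon$. If the pair is good, the chooser has utility $\epsilon(2\pi_{t,p}-1)$, and \eqref{C3} forces a subsidy of at least $2\epsilon(1-\pi_{t,p})$. Matched pairs are disjoint, so
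\[
\sum_qs_q\ge\epsilon\sum_{p\text{ matched}}c_{t,p}.
\]

Now let $p$ be single with $c_{t,p}>0$. Then $p$ is uncontested; let $a$ be its good partner. If $a$ is matched, its pair is not good, so $s_a+s_{\mt_t(a)}\ge\epsilon$. If $a$ is single, then by pairing up, the chooser of $(p,a)$ would gain $\epsilon$ and the other agent would gain $1-\epsilon\ge\epsilon$. In that case \eqref{C1} forces $s_a+s_p\ge\epsilon$.

The resulting sets $\{a,\mt_t(a)\}$ or $\{a,p\}$ are disjoint for different $p$. Indeed, the agents $a$ are distinct, their partners are distinct, and none of those partners is single. Hence
\[
\sum_qs_q\ge\epsilon\sum_{p\text{ single}}c_{t,p}.
\]
Averaging the last two displays proves \eqref{eq:lbstep}.

\step{The prior} Draw the labels independently. Each is $0$ with probability $1/2$, and otherwise uniform over the $M$ nonzero labels. Fix $p$, and let $Q$ be the set of labels $(a,i)$ such that $a$ is not a good partner of any $p'\ne p$. This set depends only on the other labels $\theta_{-p}$, and
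\begin{equation}\label{eq:free}
\frac{\E|Q|}M=\Big(1-\frac1{2\ba}\Big)^{\bp-1}\ge1-\frac{\bp-1}{2\ba}\ge\frac12.
\end{equation}

\step{Change of measure} Condition on $\theta_{-p}$. Let $\mathbb P_z$ be the law of the history when $\theta_p=z$, and let $\E_z$ be the corresponding expectation. For $z=(a,i)$, let $N_z$ count the steps at which $p$ is matched with $a$ and their chooser plays $i$. Then $N=\sum_{z\ne0}N_z\le T$ counts the steps at which $p$ is matched.

The reward laws under $\mathbb P_0$ and $\mathbb P_z$ differ only at the plays counted by $N_z$. The chain rule for relative entropy gives
\[
\KL(\mathbb P_0\|\mathbb P_z)=\E_0[N_z]\;\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2\,\E_0[N_z].
\]
By (F6), $\E_zN_z\le\E_0N_z+T\epsilon\sqrt{\tfrac32\E_0N_z}$. Averaging over $z$ and using Jensen's inequality,
\[
\frac1M\sum_{z\ne0}\E_zN_z\le\frac{\E_0N}M+T\epsilon\sqrt{\frac{3T}{2M}}\le\E_0N+\frac T4.
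\]
The expectation of $\sum_tc_{t,p}$ is $\E_0N$ when $\theta_p=0$, and $T-\E_zN_z$ when $\theta_p=z\in Q$. Therefore
\[
\E\Big[\sum_tc_{t,p}\,\Big|\,\theta_{-p}\Big]
=\frac12\E_0N+\frac1{2M}\sum_{z\in Q}(T-\E_zN_z)
\ge\frac T2\Big(\frac{|Q|}M-\frac14\Big).
\]

\step{Conclusion} By \eqref{eq:free}, $\E\sum_tc_{t,p}\ge T/8$ for every $p$. By \eqref{eq:lbstep}, the expected regret under the prior is at least
\[
\frac{\epsilon\,\bp T}{16}=\frac1{80}\min\big\{\bp T,\ \bp\sqrt{\ba JT}\big\}.
\]
Some instance attains at least this average. Since $\mu=\bp$, this is the stated bound.
\end{proof}

\section{Standard inequalities}\label{app:facts}
The following facts are standard; see, for example, \cite{LS}.
\begin{enumerate}[label=(F\arabic*)]
\item $e^z\le1+z+z^2$ for $|z|\le1$.
\item (Hoeffding's lemma.) If $Y\in[-1,1]$, then $\E e^{s(Y-\E Y)}\le e^{s^2/2}$ for all real $s$.
\item (Ville's inequality.) A nonnegative supermartingale that starts at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$.
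\item (Chernoff bound.) If $Y_1,\dots,Y_n$ are adapted and $\E[e^{sY_j}\mid\text{past}]\le e^{s^2}$ for all real $s$, then $\Pr\big(|\sum_jY_j|\ge z\big)\le2e^{-z^2/(4n)}$ for $z\ge0$.
\item (Gibbs variational inequality.) For probability vectors $u,w$ with $w$ positive, and any vector $f$, we have $\ip{u}{f}-\KL(u\|w)\le\log\sum_iw(i)e^{f(i)}$.
\item (Pinsker's inequality.) If $0\le Y\le T$, then $|\E_{\mathbb P}Y-\E_{\mathbb Q}Y|\le T\sqrt{\KL(\mathbb P\|\mathbb Q)/2}$.
\end{enumerate}

\end{document}
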